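# Nonnegative Factorization and the Last Factor Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonnegative Matrix Factorization (NMF) approximates a nonnegative matrix by a sum of $r$ nonnegative rank-one factors. Gillis and Glineur showed that optimizing one factor while the others are fixed is NP-hard. They suggested that this could remain difficult even when the other factors come from an optimal solution. NMF itself is now known to be NP-hard for $r=2$.

In this paper, we determine the complexity of recovering one missing factor of an optimal NMF, which we call the Last Factor problem (LF). We prove that LF is polynomial for every fixed rank: it reduces to at most $2^{r-1}$ singular value computations and convex quadratic programs. The result persists in the Turing model, with the known factors given to finite precision.

We also prove that LF is strongly NP-hard when $r$ is part of the input. Under the Strong Exponential Time Hypothesis, the base 2 in the running time cannot be lowered.

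## 1 Introduction

*Nonnegative Matrix Factorization* (NMF) looks for an additive description of a matrix $M\ge0$,
$$M\approx VW=\sum_{k=1}^r V_{:k}W_{k:},\qquad V,W\ge 0 .$$
The model goes back to Paatero and Tapper [14] and owes its popularity to Lee and Seung [11]. Each rank-one term is read as one part of the data. The HALS algorithm [4] improves these terms one at a time, by fitting each of them to the residual left by the others.

This residual may have negative entries. Gillis and Glineur [7] therefore introduced *Nonnegative Factorization* (NF), in which the matrix to approximate is arbitrary, and proved it NP-hard in rank one. Their Remark 1 offers this as evidence for the difficulty of NMF: someone who knew all the terms of an optimal solution but one might still be unable to find the last.

Is the last term really hard to find? To our knowledge this has not been studied. It does not follow from [7], because the residual of an optimal solution is not an arbitrary matrix. We show that the optimality of the *known* terms reveals the missing term at every entry where the residual is negative. What remains is one binary decision for each known term, and these decisions can encode any instance of satisfiability. The complexity of the problem is therefore $2^r$, up to polynomial factors from above and conditionally up to $2^{o(r)}$ from below.

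Section 2 defines the problem, recalls the known complexity results and explains why the biclique reduction of [7] does not apply. Section 3 gives the algorithm, first for exact data (Theorem 1) and then for rounded data (Theorem 2). Finally, Section 4 proves the matching lower bound (Theorem 3).

## 2 The Last Factor Problem (LF)

We call *factor* a nonnegative matrix of rank at most one. For $M\in\mathbb R^{m\times n}_+$ and $r\ge2$, the NMF optimization problem is
$$f_r(M)=\min\ \Big\|M-\sum_{k=1}^rX_k\Big\|_F^2\quad\text{over factors }X_1,\dots,X_r. \tag{NMF}$$
We study the following problem.

> **(LF)** Given $M\ge0$ and $r-1$ factors $X_1,\dots,X_{r-1}$ of an optimal solution of (NMF), find a factor $X$ such that $\|R-X\|_F^2=f_r(M)$, where $R=M-\sum_{k<r}X_k$.

We write $R(K,L)$ and $z(U)$ for submatrices and subvectors, $\circ$ for the entrywise product, $\langle\cdot,\cdot\rangle$ for the Frobenius inner product and $\mathbf 1_{m\times n}$ for the matrix of ones. Let
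$$\sigma_+(R)=\max\{x^TRy\ :\ x,y\ge0,\ \|x\|_2\le1,\ \|y\|_2\le1\}.$$
For unit vectors $x,y\ge0$, the best nonnegative multiple of $xy^T$ lowers the squared error by $\max(0,x^TRy)^2$. Rank-one NF therefore has the value
$$\min_{X\text{ factor}}\|R-X\|_F^2=\|R\|_F^2-\sigma_+(R)^2. \tag{2.1}$$
If $R\ge0$, then $\sigma_+(R)=\|R\|_2$ by the Perron–Frobenius theorem.

### 2.1 Complexity

Exact NMF is NP-hard [16], and it is polynomial for fixed $r$ [1, 12]. In the exact case (LF) is trivial, since $X=R$.

For the optimization problem, Vandaele [15] proved strong NP-hardness for $r=2$. He also reports a concurrent NP-hardness proof by Colbrook. Thus *two* missing factors can be hard to find in fixed rank.

For one missing factor, the available approach is to treat (2.1) as a general NF problem. Its exact methods take time exponential in the dimensions of $R$ (see [2]). It is NP-hard [7, 8] for the matrices $M_d$ obtained from the biadjacency matrix of a bipartite graph by replacing zeros with $-d$. The sharpest version is due to Emine and Ghaddar [5]: if the largest biclique has $b$ edges and $d\ge\sqrt b$, then $\sigma_+(M_d)=\sqrt b$.

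### 2.2 Residuals of Optimal Solutions

Every real matrix is a nonnegative matrix minus a constant factor. Without the optimality assumption, finding the best last factor is therefore NP-hard for $r=2$. With it, the hard instances above disappear.

**Lemma 1.** *In (LF), every row of $R$ has Euclidean norm at most $\sigma_+(R)$.*

*Proof.* Set row $i$ of each known factor to zero, and use the last factor to reproduce row $i$ of $M$. The error is $\|R\|_F^2-\|R_{i:}\|_2^2$, and it cannot be smaller than (2.1). ∎

For $d\ge\sqrt b$, a row of $M_d$ containing both $1$ and $-d$ has norm greater than $\sqrt b$. Such a matrix is never the residual of an instance of (LF).

## 3 Recovering the Last Factor

### 3.1 Entries Covered by the Known Factors

Write $X_k=a_kb_k^T$ with $a_k,b_k\ge0$. Let $I_k$ and $J_k$ be the supports of $a_k$ and $b_k$, and let $s_k=a_k^TRb_k$. Since $M\ge0$, each negative entry of $R$ lies in one of the rectangles $I_k\times J_k$. On these rectangles the missing factor has a closed form, which has the shape of Wedderburn's rank reduction formula [17].

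**Lemma 2.** *Let $X=vw^T$ solve (LF), with $v,w\ge0$. Then $s_k=\langle X_k,X\rangle\ge0$, and the following hold.*

1. *If $s_k=0$, then $v(I_k)=0$ or $w(J_k)=0$.*
2. *If $s_k>0$, then $v(I_k)$ and $w(J_k)$ are positive multiples of $(Rb_k)(I_k)$ and $(R^Ta_k)(J_k)$, and*
$$X_{ij}=\frac{(Rb_k)_i\,(R^Ta_k)_j}{s_k}\qquad\text{for }(i,j)\in I_k\times J_k .$$

*Proof.* At an optimum of (NMF), the partial derivatives with respect to the positive entries of $a_k$ and $b_k$ vanish. This gives
$$(Rb_k)_i=(w^Tb_k)\,v_i\quad(i\in I_k),\qquad (R^Ta_k)_j=(v^Ta_k)\,w_j\quad(j\in J_k).$$
Hence $s_k=(v^Ta_k)(w^Tb_k)$, and all the claims follow. ∎

### 3.2 Description of the Algorithm

Let $p\le r-1$ be the number of indices $k$ with $s_k=0$. It counts the known factors whose support is disjoint from that of the missing one.

> **Algorithm 1** (Last factor)
>
> 1. For each $k$ with $s_k>0$, delete the rows $i\in I_k$ with $(Rb_k)_i=0$ and the columns $j\in J_k$ with $(R^Ta_k)_j=0$.
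> 2. For each $k$ with $s_k=0$, delete either the rows $I_k$ or the columns $J_k$. Perform step 3 for each of the $2^p$ choices that leaves nonempty sets $K$ of rows and $L$ of columns.
> 3. Compute $\lambda=\|R(K,L)\|_2$ and solve the convex quadratic program
> $$\min\ \lambda(\|x\|_2^2+\|y\|_2^2)-2x^TR(K,L)y\quad\text{such that }x,y\ge0,\ \|x\|_1+\|y\|_1=1. \tag{QP}$$
> Extend $x$ and $y$ by zeros, and record the nonnegative multiple of $xy^T$ closest to $R$.
> 4. Among the recorded factors and the zero matrix, return one closest to $R$.

We need a standard fact (see [7, Lemma 2]).

**Lemma 3.** *For any real matrix $A$, every local minimizer of $\|A-vw^T\|_F^2$ over unconstrained $v,w$ is a global minimizer.*

**Theorem 1.** *Algorithm 1 solves (LF).*

*Proof.* Let $\sigma=\sigma_+(R)$. We may assume $\sigma>0$, since otherwise zero is a solution. Let $X=vw^T$ be a solution, scaled so that $\|v\|_2^2=\|w\|_2^2=\sigma$. By Lemma 2, some choice in step 2 deletes only rows where $v$ vanishes and columns where $w$ vanishes. Fix this choice. Split $K=K_1\cup K_0$ and $L=L_1\cup L_0$, where $K_1$ and $L_1$ are the supports of $v$ and $w$.

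A negative entry $(i,j)$ of $R(K,L)$ lies in some $I_k\times J_k$. Since it survived step 2, we have $s_k>0$. Since it survived step 1, we have $v_i>0$ and $w_j>0$. So all negative entries of $R(K,L)$ lie in $K_1\times L_1$.

For $i\in K_0$, optimality of $v_i=0$ requires $(Rw)_i\le0$. As $R(i,L_1)\ge0$, this forces $R(i,L_1)=0$. The same holds for columns, so that
$$R(K,L)=\begin{pmatrix}R(K_1,L_1)&0\\0&R(K_0,L_0)\end{pmatrix},\qquad R(K_0,L_0)\ge0 .$$
The positive pair $(v(K_1),w(L_1))$ is an unconstrained local minimizer for the first block. By Lemma 3, that block has spectral norm $\sigma$. The second block is nonnegative, so its spectral norm equals $\sigma_+(R(K_0,L_0))\le\sigma$. Hence $\lambda=\sigma$.

The objective of (QP) is nonnegative and vanishes at a multiple of $(v,w)$. Any minimizer therefore satisfies $2x^TRy=\sigma(\|x\|_2^2+\|y\|_2^2)>0$. Thus $x,y\ne0$ and $x^TRy\ge\sigma\|x\|_2\|y\|_2$, so the recorded factor attains (2.1). ∎

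**Corollary 1.** *If the support of the missing factor meets that of every known factor, then (LF) has a unique solution, and one execution of step 3 finds it.*

*Proof.* Here $p=0$, so all solutions come from the same program (QP). Two distinct solutions would give a two-dimensional cone of vectors $z=(x,y)\ge0$ on which its objective vanishes. Each nonzero $z$ in this cone has $\|x\|_2=\|y\|_2$ and yields the solution $2\sigma xy^T/\|z\|_2^2$.

By Lemma 2, all solutions take the same value $c>0$ at some entry $(i,j)$. Hence $2\sigma x_iy_j=c\|z\|_2^2$ on the cone, and therefore on the plane that it spans. That plane contains a nonzero vector with $x_i=0$, a contradiction. ∎

**Example 1.** Let $a_1=b_1=(2,2,0)^T$ and
$$M=\begin{pmatrix}5&3&0\\3&9&3\\0&3&5\end{pmatrix},\qquad R=M-a_1a_1^T=\begin{pmatrix}1&-1&0\\-1&5&3\\0&3&5\end{pmatrix}.$$
The dominant singular vectors of $R$ have mixed signs. Since $s_1=16$ and $Rb_1=(0,8,6)^T$, step 1 deletes the first row and column. Step 3 then gives $X=vv^T$ with $v=(0,2,2)^T$, and the error is $7$.

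To see that this is optimal, let $\Lambda$ have ones at $(1,3)$ and $(3,1)$ and zeros elsewhere. The eigenvalues of $M+\Lambda$ are $12$, $4$ and $3$. Every $Y\ge0$ of rank at most two therefore satisfies
$$\|M-Y\|_F^2=\|M+\Lambda-Y\|_F^2+2\langle\Lambda,Y\rangle-2\ge7 .$$

### 3.3 Factors Known to Finite Precision

Optimal factors can be irrational, and the zero tests of Algorithm 1 are sensitive to rounding. The next theorem only asks that the known factors be part of a nearly optimal solution.

**Theorem 2.** *Let $M\ge0$, the factors $X_1,\dots,X_{r-1}$ and $\epsilon\in(0,1)$ be rational, with $\|M\|_F\le1$. Set*
$$N=m+n+r,\qquad\theta=\frac{\epsilon}{30N^3},\qquad\delta=\theta^{30r},$$
*and suppose that the minimum (2.1) is at most $f_r(M)+\delta$. Then a factor whose squared error is within $\epsilon$ of that minimum can be computed in time $2^r$ times a polynomial in the input size and $\log(1/\epsilon)$.*

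The assumption holds if each $X_k$ is within Frobenius distance $\delta/(3r)$ of the corresponding factor of an optimal solution. Thus $O(r\log(N/\epsilon))$ correct bits per entry suffice.

For the proof, let $\sigma=\sigma_+(R)\le1$, and let $X=vw^T$ attain (2.1) with $\|v\|_2^2=\|w\|_2^2=\sigma$. Since $f_r(M)\le1$, the sum of $X$ and the $X_k$ has Frobenius norm at most $1+\sqrt2$. Hence $\|X_k\|_F\le3$ and $|R_{ij}|\le3$. Put
$$\kappa=\theta^{3r+2},\qquad\eta=\theta^{6r}.$$
In this subsection, $I_k$ and $J_k$ denote the rows and columns of $X_k$ that contain an entry larger than $\kappa$. We ignore the indices $k$ for which they are empty.

**Lemma 4.** *One can compute in polynomial time numbers $t^k_{ij}$ with $|t^k_{ij}-v_iw_j|\le\eta$ for all $(i,j)\in I_k\times J_k$.*

*Proof.* Let $\Delta$ be $X_k$, or one of its rows or columns extended by zeros. Both matrices $X_k\pm\sqrt\delta\,\Delta$ are factors, so
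$$\|R-X\mp\sqrt\delta\,\Delta\|_F^2\ge f_r(M)\ge\|R-X\|_F^2-\delta .$$
Expanding gives $|\langle R-X,\Delta\rangle|\le e$, where $e=5\sqrt\delta$.

Let $\phi_i$, $\psi_j$ and $s$ be the row sums, column sums and total sum of $H=X\circ X_k$. They are thus within $e$ of the corresponding sums $\hat\phi_i,\hat\psi_j,\hat s$ of the known matrix $R\circ X_k$. Since $H$ is a factor, we have $sH_{ij}=\phi_i\psi_j$, and $H_{ij},\phi_i,\psi_j\in[0,s]$.

If $\hat s\le2e$, we estimate $H_{ij}$ by zero, with error at most $3e$. Otherwise $s\le\frac32\hat s$ and $|\hat\phi_i|\le2\hat s$, so that
$$\Big|\frac{\hat\phi_i\hat\psi_j}{\hat s}-H_{ij}\Big|\le\frac{(|\hat\phi_i|+\psi_j+H_{ij})\,e}{\hat s}\le5e .$$
Let $t^k_{ij}$ be the estimate divided by $(X_k)_{ij}$. The $2\times2$ minors of $X_k$ vanish, so $(X_k)_{ij}\ge\kappa^2/3$ on $I_k\times J_k$. The final error is at most $75\sqrt\delta/\kappa^2\le\eta$. ∎

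We now index rows and columns together by $1,\dots,m+n$, and set
$$u=\begin{pmatrix}v\\w\end{pmatrix},\qquad Q=\begin{pmatrix}\sigma I&-R\\-R^T&\sigma I\end{pmatrix}.$$

**Lemma 5.** *One can list at most $2^{r-1}$ index sets, each in polynomial time, such that one of them, $D$, satisfies the following for some $\tau\in(0,1]$.*

*(a) $u_j\le\theta$ for all $j\in D$.*

*(b) If $i\notin D$, $u_i<\tau$, $j\ne i$ and $Q_{ij}>\theta\tau$, then $j\in D$ and $u_j\le\theta\tau$.*

*Proof.* Let $\pi_k=\max_{i,j}t^k_{ij}$. The listed sets consist of the indices deleted by two rules, applied for each $k$.

1. Delete each row $i\in I_k$ with $\max_jt^k_{ij}+\eta<\theta(\pi_k-\eta)$, and treat the columns of $J_k$ in the same way.
2. If $\pi_k+\eta\le\theta^2$, delete either $I_k$ or $J_k$.

Let $\alpha_k=\max v(I_k)$, $\beta_k=\max w(J_k)$ and $\gamma_k=\min(\alpha_k,\beta_k)$. Then $|\pi_k-\alpha_k\beta_k|\le\eta$. Let $D$ be the set obtained when rule 2 always deletes a side whose maximum is $\gamma_k$.

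A row deleted by rule 1 has $v_i\beta_k<\theta\alpha_k\beta_k$, hence $v_i<\theta$, and likewise for a column. When rule 2 applies, $\gamma_k^2\le\alpha_k\beta_k\le\theta^2$. This proves (a).

The $r$ intervals $(\theta\tau,2\tau/\theta]$ with $\tau\in\{\theta^3,\theta^6,\dots,\theta^{3r}\}$ are disjoint. Choose $\tau$ so that its interval contains no $\gamma_k$. Let $i,j$ be as in (b), and assume by symmetry that $i$ is a row. Then $j$ is a column and $-R_{ij}>\theta\tau\ge r\kappa$, so $(i,j)\in I_k\times J_k$ for some $k$. Since $i$ survived rule 1,
$$(\theta\alpha_k-v_i)\,\beta_k\le4\eta. \tag{3.1}$$
If $\gamma_k>2\tau/\theta$, the left side would exceed $2\tau^2/\theta>4\eta$. Hence $\gamma_k\le\theta\tau$, by the choice of $\tau$.

It follows that $\pi_k+\eta\le\gamma_k+2\eta\le\theta^2$, so rule 2 applies. As $i$ survived, the deleted side is $J_k$, and $w_j\le\beta_k=\gamma_k\le\theta\tau$. ∎

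*Proof of Theorem 2.* Run steps 3 and 4 of Algorithm 1 with the deletions of Lemma 5, using a rational $\lambda$ with $0\le\lambda-\|R(K,L)\|_2\le\theta$. Bisection with exact semidefiniteness tests finds such a $\lambda$ in polynomial time. A rational convex quadratic program can be solved exactly in polynomial time [10].

If $\sigma\le\epsilon$, the zero matrix is good enough. Assume $\sigma>\epsilon$, and consider the set $D$ of Lemma 5. By the definition of $\sigma$, we have $z^TQz\ge0$ for all $z\ge0$, and $u^TQu=0$. Hence $\mu=Qu\ge0$ and $\mu_iu_i=0$ for all $i$. If $i\notin D$ and $u_i=0$, then (b) gives $\mu_i=\sum_{j\ne i}Q_{ij}u_j\le3N\theta\tau$. Thus
$$0\le\mu_i\le3N\theta\tau\qquad\text{for all }i\notin D. \tag{3.2}$$

*(1) $Q$ is almost positive semidefinite outside $D$.* Let $z$ be a unit vector, of any signs, that vanishes on $D$. Split $c=z+u/\tau$ into its positive and negative parts, $c=c_+-c_-$.

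If $c_i<0$, then $i\notin D$, $u_i<\tau$ and $|c_i|\le1$. For such $i$ and any $j$ with $c_j>0$, we have $Q_{ij}c_j\le3\theta$. Indeed, either $Q_{ij}\le\theta\tau$ and $c_j\le2/\tau$, or (b) gives $c_j=u_j/\tau\le\theta$. Therefore
$$c^TQc\ge-2c_-^TQc_+\ge-6N^2\theta .$$
Since $c^TQc=z^TQz+2z^T\mu/\tau$, (3.2) yields $z^TQz\ge-12N^2\theta$.

*(2) Little is lost by deleting $D$.* Let $\bar u$ be $u$ with its entries in $D$ set to zero. By (a), its row part and its column part each have squared norm at least $\sigma/2$. In particular $K$ and $L$ are nonempty. Using $\mu_iu_i=0$ and $\sigma\ge3\theta$,
$$\bar u^TQ\bar u=(u-\bar u)^TQ(u-\bar u)\le3N^2\theta^2\le N^2\theta\,\|\bar u\|_2^2 .$$

*(3) The output is nearly optimal.* The smallest eigenvalue of the principal submatrix of $Q$ outside $D$ is $\sigma-\|R(K,L)\|_2$. By (1) and (2),
$$-N^2\theta\le\lambda-\sigma\le13N^2\theta .$$
The objective of (QP) at $z=(x,y)$ is $z^TQz+(\lambda-\sigma)\|z\|_2^2$. It is at most $14N^2\theta$ at $\bar u/\|\bar u\|_1$. A minimizer $z$ has $\|z\|_2^2\ge1/N$, and so
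$$z^TQz\le15N^3\theta\,\|z\|_2^2=\tfrac\epsilon2\|z\|_2^2 .$$
Hence $2x^TRy\ge(\sigma-\epsilon/2)(\|x\|_2^2+\|y\|_2^2)>0$. The recorded factor lowers the squared error by at least $(\sigma-\epsilon/2)^2\ge\sigma^2-\epsilon$. ∎

**Remark 1.** If time $4^r$ is allowed, the exponent in $\delta$ need not depend on $r$. Take $\delta=\theta^{36}$, $\kappa=\theta^5$, $\eta=\theta^7$ and $\tau=\theta^3$. Replace rule 2 by trying, for every $k$, the deletion of neither, either or both of $I_k$ and $J_k$. One choice deletes exactly the sides whose maximum is at most $\theta$. In the proof of (b) we then have $\alpha_k>\theta$, and (3.1) gives $\beta_k\le8\theta^5\le\theta\tau$. The rest is unchanged.

**Remark 2.** Unless P = NP, one cannot take $\delta=\epsilon$, even for $r=2$. For a graph on $n$ vertices, the instance of [15] comes with an explicit factor whose best completion is within $20n^2$ of optimal. Approximating that completion to within $20n^2$ determines the clique number [15, Lemma 4 and proof of Proposition 1].

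## 4 Can the Enumeration Be Avoided?

In this section, we show that the choices in step 2 can simulate a truth assignment, with one known factor per variable.

**Theorem 3.** *Fix $\ell$. From a CNF formula with $\nu\ge2$ variables and at most $\ell$ literals per clause, one can construct in polynomial time an instance of (LF) with $r=\nu+5$ and the following properties.*

1. *Its entries are rational, with numerators and a common denominator of polynomial magnitude.*
2. *The error of any factor $X$ with $\|R-X\|_F^2\le f_r(M)+1$ determines the largest number of clauses that can be satisfied together.*

Three ingredients are known. The graph of partial assignments is that of Feige et al. [6]. Its stability number is expressed on the unit sphere as in Belachew and Gillis [3]. A large diagonal together with a heavy border, analyzed by a Schur complement, is used by Vandaele [15].

The new difficulty is that the known factors must be *exactly* optimal, whatever the best assignment is. By Lemma 2, they would reveal the missing factor wherever they overlap it. We therefore design the border so that it keeps the missing factor away from all of them.

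### 4.1 From Formulas to Rank-One NF

Let $T_0$ contain the following partial assignments: the two values of each variable and, for each clause, a copy of each satisfying assignment of its variables. For $k\le\nu$, let $I_k$ and $J_k$ be the elements of $T_0$ that set variable $k$ to true and to false, respectively. Add three elements $o_0,o_1,o_2$ and four more pairs $(I_k,J_k)$:
$$(T_0,\{o_0\}),\qquad(\{o_0\},T_0),\qquad(\{o_1\},\{o_2\}),\qquad(\{o_2\},\{o_1\}).$$
From now on $n$ is the number of elements, and $q=\nu+4\le n$ is the number of pairs. Join every element of $I_k$ to every element of $J_k$, for all $k$, and let $\omega$ be the stability number of the resulting graph.

A maximum stable set consists of one of $o_1,o_2$ and all the elements of $T_0$ that agree with some best assignment. Hence $\omega-\nu-1$ is the largest number of clauses that can be satisfied together. We will use three properties.

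- **(P1)** Every element lies in some $I_k$ and in some $J_l$.
- **(P2)** Every maximum stable set meets every set $I_k\cup J_k$.
- **(P3)** Each set $I_k\cup J_k$ lies in one of the parts $T_1=T_0\cup\{o_0\}$ and $T_2=\{o_1,o_2\}$. Both parts are themselves of the form $I_k\cup J_k$.

Let $d=7n$. Let $A$ and $B$ be the $n\times q$ matrices whose $k$th columns are $d$ times the indicator vectors of $I_k$ and $J_k$. For $t\in\{\frac12,1\}$, define
$$G_t=\mathbf 1_{n\times n}-tAB^T,\qquad C_t=gI+G_t .$$

We use two large integers $g=n^{c_1}$ and $h=g^{c_2}$. The symbols $O_n(\varphi)$ and $O_g(\varphi)$ denote scalars or matrices bounded in norm by $n^c\varphi$ and $g^c\varphi$, where $c$ is an absolute constant independent of $c_1$ and $c_2$. Only finitely many such estimates occur. We fix the absolute constant $c_1$, and then $c_2$, large enough for all of them.

**Lemma 6.** *Let $x,y$ be unit vectors, of any signs, with $x^TC_ty\ge g+\omega-\frac14$. Then $\|x-y\|_2\le\frac12g^{-1/3}$. If moreover a unit vector $z\ge0$ satisfies $\|z-x\|_2\le g^{-1/3}$, then*
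$$x^TC_ty\le g+\omega+\tfrac14\qquad\text{and}\qquad\|z(I_k\cup J_k)\|_1\ge\frac1{4\sqrt n}\quad\text{for all }k .$$

*Proof.* The hypothesis gives $g\,x^Ty\ge g-\|G_t\|_2$, so $\|x-y\|_2^2=O_n(1/g)$. This proves the first claim. The hypothesis also gives $x^TG_ty\ge\omega-\frac14$, and we have
$$|z^TG_tz-x^TG_ty|=O_n(g^{-1/3})\le\tfrac14 .$$

Let $\Gamma$ be the adjacency matrix of the graph. Suppose $z'\ge0$ is supported on an induced subgraph with stability number $\omega'$. The Motzkin–Straus theorem [13] states that
$$\|z'\|_1^2\le\omega'\,(\|z'\|_2^2+z'^T\Gamma z').$$
Since $n\Gamma\le\frac14(AB^T+BA^T)$ entrywise, this implies $z'^TG_tz'\le\omega'\|z'\|_2^2$.

Taking $z'=z$ gives the upper bound on $x^TC_ty$. Now let $z'$ be $z$ with its entries in $U=I_k\cup J_k$ set to zero. By (P2),
$$\omega-\tfrac12\le z^TG_tz\le z'^TG_tz'+2\|z\|_1\|z(U)\|_1\le\omega-1+2\sqrt n\,\|z(U)\|_1 .\qquad∎$$

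**Lemma 7.** *$\sigma_+(C_{1/2})$ and $\sigma_+(C_1)$ have a common value $\sigma$, and $g+\omega\le\sigma\le g+\omega+\frac14$.*

*Proof.* Let $\sigma=\sigma_+(C_{1/2})$. The normalized indicator vector of a maximum stable set shows that $\sigma\ge g+\omega$. Let $x,y\ge0$ be unit vectors attaining $\sigma$. They satisfy
$$\sigma x=\max(0,C_{1/2}\,y),\qquad\sigma y=\max(0,C_{1/2}^T\,x).$$
Lemma 6 with $z=x$ gives the upper bound on $\sigma$. It also gives $\|x(I_k)\|_1+\|y(J_k)\|_1\ge1/(5\sqrt n)$ for each $k$.

Suppose $\|y(J_k)\|_1\ge1/(10\sqrt n)$. If $x_i>0$ for some $i\in I_k$, then
$$\sigma x_i\le gy_i+\sqrt n-\frac{d^2}{20\sqrt n},\qquad\sigma y_i\le gx_i+\sqrt n .$$
Since $d^2>40n$, adding these gives $(\sigma-g)(x_i+y_i)<0$, which is impossible. So $x(I_k)=0$. In the other case, $\|x(I_k)\|_1\ge1/(10\sqrt n)$, and the same argument gives $y(J_k)=0$.

Thus $x^TAB^Ty=0$ and $x^TC_1y=\sigma$. As $C_1\le C_{1/2}$, the two values agree. ∎

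### 4.2 The Known Factors

Let $Z$ be the $n\times n$ matrix with $Z_{ij}=1$ when $i$ and $j$ lie in different parts $T_1,T_2$, and $Z_{ij}=0$ otherwise. Let $P=hI+2n\mathbf 1_{q\times q}$, and define
$$V=\begin{pmatrix}A\\P\end{pmatrix},\qquad W=\begin{pmatrix}B^T&P\end{pmatrix},\qquad\Lambda=\begin{pmatrix}hZ&0\\0&0\end{pmatrix},$$
$$S=\begin{pmatrix}I\\-P^{-1}A^T\end{pmatrix}(C_1+hZ)\begin{pmatrix}I&-BP^{-1}\end{pmatrix}.$$
The instance has order $n+q$ and rank $r=q+1$. It is given by
$$R=S-\Lambda,\qquad M=VW+R,\qquad X_k=V_{:k}W_{k:}\quad(k\le q).$$
Subscripts $11$, $12$, $21$ and $22$ refer to the blocks of this partition.

We have $P^{-1}=\frac1h\big(I-\frac{2n}{h+2nq}\mathbf 1_{q\times q}\big)$. This proves property 1 of Theorem 3, and it gives
$$VW=\begin{pmatrix}AB^T&AP\\PB^T&P^2\end{pmatrix},\qquad R=\begin{pmatrix}C_1&-ZB\\-A^TZ&0\end{pmatrix}+O_g(1/h), \tag{4.1}$$
with $R_{11}=C_1$ exactly.

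The matrix $M$ is nonnegative. Indeed, $M_{11}=gI+\mathbf 1_{n\times n}$. By (P1), the entries of $AP$ and $PB^T$ are at least $2nd$, while those of $ZB$ and $A^TZ$ are at most $nd$. The entries of $P^2$ are at least $h$.

**Lemma 8.** *There is a positive $\rho=O_g(1/h)$ such that, for every $Y'\ge0$ of rank at most $q$, the difference $\Delta=Y'-VW$ satisfies $2\langle R,\Delta\rangle\le\rho\|\Delta\|_F^2$.*

*Proof.* Let $\rho=\|S\|_2/h^2$. By construction, $V^TS=0$ and $SW^T=0$. The eigenvalues of $P$ are at least $h$, so the $q$ nonzero singular values of $VW$ are at least $h^2$. By the Eckart–Young theorem, $VW$ is a best rank-$q$ approximation of $VW+S/\rho$. Hence
$$\|S/\rho-\Delta\|_F^2\ge\|S/\rho\|_F^2,\qquad\text{that is,}\qquad2\langle S,\Delta\rangle\le\rho\|\Delta\|_F^2 .$$
By (P3), $\langle\Lambda,VW\rangle=0$. Therefore $\langle\Lambda,\Delta\rangle=\langle\Lambda,Y'\rangle\ge0$, and the claim follows from $R=S-\Lambda$. ∎

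### 4.3 Optimality of the Known Factors

*Proof of Theorem 3.* A best factor for $C_1$, extended by zeros, completes the known factors with error $\|R\|_F^2-\sigma^2$. We show that this error is $f_r(M)$. Let $Y$ be any sum of $q+1$ factors with
$$\|M-Y\|_F^2\le\|R\|_F^2-\sigma^2. \tag{4.2}$$
By (4.1), $Y=VW+O_g(1)$.

*(1) Schur complement.* The blocks of $Y$ satisfy
$$Y_{12}=hA+O_g(1),\qquad Y_{21}=hB^T+O_g(1),\qquad Y_{22}=h^2I+O_g(h). \tag{4.3}$$
So $Y_{22}$ is invertible, and $\Xi=Y_{11}-Y_{12}Y_{22}^{-1}Y_{21}$ satisfies
$$Y_{11}=AB^T+\Xi+O_g(1/h),\qquad\operatorname{rank}\Xi=\operatorname{rank}Y-q. \tag{4.4}$$
This computation applies to every matrix of the form $VW+O_g(1)$.

Write $\Xi=\zeta xy^T$ with $\zeta\ge0$ and unit vectors $x,y$, and let $s=x^TC_1y$. From (4.1), (4.2) and (4.4),
$$\|C_1-\Xi\|_F^2\le\|C_1\|_F^2-\sigma^2+O_n(1).$$
Consequently
$$s^2\ge2\zeta s-\zeta^2\ge\sigma^2-O_n(1)\ge g^2/2 .$$
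Thus $s>0$ and $s\ge\sigma-O_n(1/g)\ge g+\omega-\frac14$. Since $s\le2g$, we also get $\zeta\ge g/8$.

*(2) One factor of $Y$ accounts for $\Xi$.* For each $k\le q$, select a factor of $Y$ whose $k$th diagonal entry in block $22$ is at least $h^2/(2r)$. No factor is selected twice. Otherwise, having rank one, it would have an off-diagonal entry at least that large in block $22$, contrary to (4.3). Let $Y'$ be the sum of the $q$ selected factors, and let $X=Y-Y'$ be the remaining one.

The entries of $Y_{12}$ and $Y_{21}$ are at most $2dh$. Since a selected factor has rank one, its entries in block $11$ are at most $(2dh)^2\cdot2r/h^2=8rd^2$. Hence $Y'_{11}=O_n(1)$ and $X_{11}=\Xi+O_n(1)$. We can therefore write
$$X=\xi\begin{pmatrix}v\\v'\end{pmatrix}\begin{pmatrix}w\\w'\end{pmatrix}^T,\qquad v,w,v',w'\ge0,\qquad\|v\|_2=\|w\|_2=1,$$
with $1\le\xi=O_g(1)$ and $vw^T-xy^T=O_n(1/g)$.

Note that $\|vw^T-xy^T\|_F^2=2-2(v^Tx)(w^Ty)$. After replacing $(x,y)$ by $(-x,-y)$ if necessary, both $v-x$ and $w-y$ are therefore $O_n(1/g)$. Lemma 6 applies with $z=v$ and with $z=w$. By (P3),
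$$\|v(U)\|_1\ge\frac1{4\sqrt n},\qquad\|w(U)\|_1\ge\frac1{4\sqrt n}\qquad\text{for }U\in\{T_1,T_2\}. \tag{4.5}$$
In particular, all entries of $A^TZw$ and $B^TZv$ are at least $d/(4\sqrt n)\ge1$.

*(3) The other factors are close to $VW$.* Fix $k$, and let $U$ be the part that does not contain $I_k\cup J_k$. By (4.3), row $k$ of $Y_{21}$ is $O_g(1)$ on $U$. Since $X\le Y$, (4.5) gives $v'_k=O_g(1)$. Likewise $w'_k=O_g(1)$, so $X=O_g(1)$.

Hence $Y'=VW+O_g(1)$. As $Y'$ has rank at most $q$, (4.4) applied to $Y'$ shows that $\Delta=Y'-VW$ has $\Delta_{11}=O_g(1/h)$. Since $Y'\ge0$ and $AB^T$ has nonnegative integer entries,
$$\Delta_{11}\ge-\tfrac12AB^T. \tag{4.6}$$

*(4) The exact inequality.* We have $M-Y=R-\Delta-X$, so Lemma 8 gives
$$\|M-Y\|_F^2\ge\|R\|_F^2-2\langle R,X\rangle+\sum_{i,j}\big[(\Delta_{ij}+X_{ij})^2-\rho\Delta_{ij}^2\big].$$
In block $11$, the bracket is at least $X_{ij}^2-(AB^T)_{ij}X_{ij}$, by (4.6). In the other blocks, minimizing over $\Delta_{ij}$ shows that it is at least $-\frac{\rho}{1-\rho}X_{ij}^2\ge-2\rho X_{ij}^2$. Therefore
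$$\|M-Y\|_F^2\ge\|R\|_F^2+\big(\xi^2-2\xi\,v^TC_{1/2}w\big)-2\Sigma,$$
where $\Sigma$ is the sum of $(R_{ij}+\rho X_{ij})X_{ij}$ over the entries outside block $11$.

By Lemma 7, the term in parentheses is at least $-\sigma^2$. To bound $\Sigma$, put $e=\|v'\|_1+\|w'\|_1=O_g(1)$. The entries of $X$ outside block $11$ sum to at most $\xi e(\sqrt n+e)$. By (4.1) and the end of step (2),
$$\Sigma\le\xi\big(-v'^TA^TZw-w'^TB^TZv+e\,O_g(1/h)\big)\le\xi e\big(-1+O_g(1/h)\big)\le0 .$$
So equality holds in (4.2). Thus $f_r(M)=\|R\|_F^2-\sigma^2$, and we have constructed an instance of (LF).

Finally, let $X$ be any factor with $\|R-X\|_F^2\le f_r(M)+1$. Then $\|R\|_F^2-\|R-X\|_F^2$ lies in $[\sigma^2-1,\sigma^2]$. By Lemma 7, the integer nearest to its square root is $g+\omega$, which proves property 2. ∎

The Strong Exponential Time Hypothesis (SETH, see [9]) states that for every $\gamma\in(0,1)$ there is an $\ell$ such that $\ell$-SAT on $\nu$ variables cannot be decided in time $O((2-\gamma)^\nu)$.

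**Corollary 2.** *(LF) is strongly NP-hard. Under SETH, it cannot be solved in time $(2-\gamma)^r$ times a polynomial in the input size, for any $\gamma\in(0,1)$. Both claims hold even if $\|M\|_F\le1$ and an inverse-polynomial additive error is allowed.*

*Proof.* Apply Theorem 3, and divide the instance by an integer of polynomial magnitude that exceeds $\|M\|_F$. The case $\ell=3$ gives strong NP-hardness. A formula has at most $\nu^{O(\ell)}$ distinct clauses. An algorithm as in the statement would therefore decide $\ell$-SAT in time $(2-\gamma)^{\nu+5}\nu^{O(\ell)}=O((2-\gamma/2)^\nu)$ for every fixed $\ell$. ∎

**Remark 3.** Lemma 8 gives $\|M-Y'\|_F^2\ge\|R\|_F^2+(1-\rho)\|Y'-VW\|_F^2$, so $VW$ is the unique optimal nonnegative approximation of rank $r-1$. Corollary 2 thus also applies to passing from an optimal NMF of rank $r-1$ to one of rank $r$, even when it is known that no existing factor has to move.

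## 5 Conclusion

We have determined the complexity of recovering the last factor of an optimal NMF. It can be found, to any accuracy, in time $2^r$ times a polynomial, and under SETH the base 2 is optimal. In particular, for $r=2$ finding both factors is NP-hard [15], while an optimal partner for either one can be computed in polynomial time. The difficulty anticipated in [7] does occur, but only when the rank grows, and only through known factors that do not overlap the missing one.

Our algorithms require the known factors to be part of an optimal or nearly optimal solution. They give no guarantee for the residuals that HALS meets far from such a solution. We also do not know whether an optimal NMF of fixed rank can be recovered in polynomial time from less information, such as $r-1$ columns of $V$ without the corresponding rows of $W$.
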